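# Does Future Link Prediction Need the Event Stream? A Reduction to Static Link Prediction for Latent Markov Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal link predictors spend much of their computation on exact timestamps and continually refreshed histories. We bound the value of both for stationary temporal graphs whose events are Poisson given independent finite-state Markov processes. The interaction kernels and transition rates are arbitrary, and no mixing or weak-signal condition is imposed. We compare the best predictor that sees the complete live stream with one that sees only event counts from finished snapshots. The AUC gap is controlled by the activity of a node within one snapshot, the ability of the latent dynamics to act as a clock, and the window length.

In particular, take $n$ nodes of comparable activity and polynomially many link types, each depending on its two endpoints. Let the dynamics be reversible or have a bounded number of states. Then snapshots of $o(n/\log^3 n)$ events (at least one on average) are asymptotically lossless, given a long enough window. In this regime, any model that is nearly optimal at recovering an edge masked from the latest snapshot is nearly optimal for future links. Counterexamples show that the snapshot size and the tolerated irreversibility are optimal up to logarithmic factors. The results concern the information a predictor needs, not the cost of computing it.

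## 1 Introduction

A temporal graph can be stored as a stream of timestamped events or as a sequence of snapshots. Stream models update a memory after each event or rebuild a history for each query (Rossi et al., 2020; Yu et al., 2023). Snapshot models encode one graph and reuse it for many queries. They give up **timing**, because events within a snapshot are unordered. They also give up **freshness**, because events after the cutoff are unseen.

Anonymous (2026) reports that a GNN on a batch-shared snapshot, supplemented with a few heuristics, nearly matches temporal Transformers and fine-tuned language models. That paper also bounds the optimal AUC advantage of the full history over an additive summary. Its bound assumes that the predictive state is almost additive and that the summary almost reconstructs it. This leaves open why a graph should have these properties. **When does a stale, unordered summary contain everything needed to forecast links?**

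The usual discretization argument takes snapshots so short that the hidden state barely changes. It gives nothing for fast dynamics. It is also hard to propagate through a large graph, where a posterior can depend on distant evidence.

We show that the hidden state need not be slow. Unless it can act as a precise clock, what can be *learned* about a node changes only as fast as its events supply information. An identity between prediction loss and relative entropy turns this one-node fact into a guarantee for the whole graph.

All results concern the latent Markov model of Section 2.1. Our contributions are:

- **Stale snapshots match the live stream.** Theorem 1 is a finite-size bound for arbitrary kernels. Under the conditions in the abstract, it permits snapshots containing almost $n$ events.
- **Forecasting reduces to a static task.** Under the same bound, masked-edge AUC transfers to future-link AUC for every architecture.
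- **We locate the remaining advantage of stream models.** Busy nodes and precise clocks each produce a constant AUC gap, at the thresholds given by the upper bound up to logarithmic factors.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

**Latent Markov Graphs.** There are $N$ link types $e$. A type specifies a source, a destination and possibly a discrete label or text. There are finitely many independent stationary continuous-time Markov chains $(X_u(t))_{t\in\mathbb R}$. Chain $u$ has at most $q$ states, generator $Q_u$ and stationary law $\pi_u>0$. Usually $u$ is a node, but chains may also belong to pairs or groups.

Each type depends on a set $\partial e$ of chains, with $1\le|\partial e|\le w$. Given the chains, its events form an independent Poisson process of intensity
$$\lambda_e(t)=W_e\big(X_{\partial e}(t)\big).$$
The kernels $W_e\ge0$ are arbitrary. Kernels and generators may depend on the node texts in any way. We write $H$ for the entire stream and $H_{<t}$ for its past.

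**Snapshots.** Fix a length $\delta>0$. Snapshot $S_k\in\mathbb N^N$ counts the events of each type in $((k-1)\delta,k\delta]$. For a query at time $t\in(0,\delta]$, the snapshot predictor sees
$$S=(S_{-K+1},\dots,S_0),\qquad 1\le K\le\infty.$$

**Model Parameters.** Let $R=\sum_e\mathbb E\lambda_e>0$ be the total event rate, so a snapshot contains $B=\delta R$ events on average. Let $D_u=\sum_{e:\,u\in\partial e}\lambda_e$ be the instantaneous rate at $u$. Define the *load* and the *contrast*
$$\chi=\frac{\delta}{R}\sum_u\mathbb E D_u^2,\qquad \kappa=\frac{N}{R^2}\sum_e\mathbb E\lambda_e^2\ge1.$$
The load is the snapshot length times the activity at the endpoints of a typical event. For $n$ comparably active nodes it is of order $B/n$.

With $F_{xy}=\pi_u(x)Q_u(x,y)$, the entropy production rate of chain $u$ is
$$\sigma_u=\sum_{x\ne y}F_{xy}\log(F_{xy}/F_{yx})\in[0,\infty].$$
It vanishes exactly for reversible chains. Put
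$$s=\frac1R\sum_u\sigma_u,\qquad \Theta=\min\{1+\sqrt s,\ q^2\},\qquad L=\log\frac{3\kappa}{\chi}.$$
Since $\sum_e\lambda_e^2\le\sum_uD_u^2$, we have $L\le\log(3N/B)$. Finally, $\mathsf H$ denotes the sum of the Shannon entropies of the $\pi_u$.

**Future Link Prediction.** Let $r=R/N$ and $z_e(t)=\lambda_e(t)/r$. A positive query is an event at time $t$ together with its history. Its law is obtained by drawing $e$ uniformly and independently of the process, then weighting by $z_e(t)$.

A negative query is obtained from a positive one by replacing $e$ with a draw from a fixed sampler $\nu(\cdot\mid S,e)$. This covers random destinations and historical negatives taken from the window. AUC is the probability that a positive outscores an independent negative, with ties counted as one half. We write $\mathrm{AUC}^*_H$ and $\mathrm{AUC}^*_S$ for its maxima over scores of $(H_{<t},e)$ and $(S,e)$.

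The log-loss of predicted intensities $\hat\lambda_e$, per event, is $R^{-1}\sum_e\mathbb E[\hat\lambda_e-\lambda_e(t)\log\hat\lambda_e]$.

### 2.2 Related Work

**Snapshots and Event Streams.** Huang et al. (2024) compare the two model families experimentally. Fei et al. (2026) examine what temporal modeling adds to graph structure, Karpov et al. (2026) study timestamp permutations, and Gharwi et al. (2026) study accuracy at large batch sizes. We bound the loss of the optimal predictor, independently of architecture.

**Inference in Dynamic Networks.** Ghasemian et al. (2016) and Wu et al. (2021) study community recovery in dynamic and streaming block models. Inference on large graphs can be nonlocal (Gu & Polyanskiy, 2023), and filters can undergo phase transitions (Rebeschini & van Handel, 2015). Classical discretization bounds for filters have model-dependent constants (Picard, 1984). We know of no earlier snapshot guarantee that is uniform in transition speed and graph structure.

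**Information and Prediction.** The proof builds on several established ideas:

- The relation between Poisson estimation and relative entropy is developed by Atar & Weissman (2012).
- The window term is the short-memory argument of Sharan et al. (2018).
- Controlling a square-root density by a path entropy goes back to Donsker & Varadhan (1975).
- The cycle argument is the standard sector estimate (Komorowski et al., 2012).
- The entropy cost of a precise clock is studied by Barato & Seifert (2016).

## 3 Forecasting from Static Snapshots

### 3.1 The Masked-Edge Task

Consider a task with no future labels. Choose an event of the latest snapshot, delete it from the counts, and predict its type from what remains. Events are weighted equally, so the positive law assigns to a function $\Phi$ the mean
$$\frac1B\,\mathbb E\sum_e S_{0,e}\,\Phi(S-\mathbf 1_{0,e},e).$$
Negatives come from the same sampler $\nu$. This is static link prediction on a graph with $K$ layers. Write $\mathrm{AUC}_{\rm mask}(g)$ for the AUC of a score $g(S,e)$ on this task, and $\mathrm{AUC}^*_{\rm mask}$ for its maximum.

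The same score can be reused, unchanged, for every query in the next batch. We write $\mathrm{AUC}(g)$ for its future-link AUC.

### 3.2 Static Prediction Is Nearly Optimal

**Theorem 1 (Reduction to static prediction).** *For a latent Markov graph with $\chi\le1$, set*
$$\varepsilon=18\sqrt{w\chi\Theta L},\qquad \Delta=4\varepsilon L+\frac{\mathsf H}{KB}.$$
*For every query time $t\in(0,\delta]$ and every sampler $\nu$:*

*(a) The optimal log-loss per event from $S$ exceeds that from $H_{<t}$ by at most $\Delta$.*

*(b) The optimal AUC values satisfy*
$$\boxed{\,0\le \mathrm{AUC}^*_H-\mathrm{AUC}^*_S\le\sqrt{2\Delta}.\,}$$

*(c) Every score $g(S,e)$ satisfies $|\mathrm{AUC}(g)-\mathrm{AUC}_{\rm mask}(g)|\le\varepsilon$. Consequently,*
$$\boxed{\,\mathrm{AUC}^*_H-\mathrm{AUC}(g)\le \mathrm{AUC}^*_{\rm mask}-\mathrm{AUC}_{\rm mask}(g)+2\varepsilon+\sqrt{2\Delta}.\,}$$

The comparator knows the model, sees the infinite past with exact timestamps, and has unlimited computation. The theorem allows zero intensities and highly concentrated kernels, since contrast enters only through a logarithm. For reversible chains $\Theta=1$, whatever their speeds and numbers of states.

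**Corollary 2 (Nearly linear batches).** *Let there be one chain for each of $n\ge2$ nodes, with each link type depending on its endpoints. Suppose that $N\le n^A$ and $\mathbb ED_u^2\le A(R/n)^2$ for all $u$. Suppose also that either all chains are reversible or $q\le A$. There is $c=c(A)>0$ such that, for $\alpha\in(0,1)$,*
$$1\le B\le\frac{c\,\alpha^4n}{\log^3n}\qquad\text{and}\qquad KB\ge\frac{8n\log q}{\alpha^2}$$
*imply that every optimal masked-edge score has future-link AUC at least $\mathrm{AUC}^*_H-\alpha$.*

*Proof.* We have $\chi\le AB/n$, $L=O_A(\log n)$ and $\Theta=O_A(1)$. For small $c$, this gives $\chi\le1$ and $8\varepsilon L\le\alpha^2/4$. Also $2\mathsf H/(KB)\le\alpha^2/4$. Hence $2\varepsilon+\sqrt{2\Delta}\le\alpha^2/16+\alpha/\sqrt2\le\alpha$. ∎

## 4 Understanding the Reduction

**How fast can the evidence change?** Give an observer the entire stream, past and future, and the paths of all chains except $u$. Call this information $\mathcal O_u$, and define
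$$f_t(x)=\sqrt{\mathbb P(X_u(t)=x\mid\mathcal O_u)/\pi_u(x)}.$$
With $\ell(a,b)=a\log(a/b)-a+b$, put
$$J_u=\sum_{e:\,u\in\partial e}\mathbb E\,\ell(\lambda_e,r).$$
This bounds the rate at which events reveal information about $X_u$.

**Lemma 3 (Posteriors move slowly).** *For every $h>0$,*
$$\mathbb E\|f_h-f_0\|_{L^2(\pi_u)}^2\le h\min\big\{16\big(J_u+\sqrt{J_u\sigma_u}\big),\ 40q^2J_u\big\}.$$

Fast random motion erases knowledge, and maintaining that knowledge requires new observations. A posterior can move quickly without new information only if the chain moves predictably. Entropy production and the number of states each limit such motion.

**Why does this control global inference?** The proof never compares joint posteriors. The average log-loss gain of the best stream predictor equals the relative entropy rate of the stream with respect to Poisson noise. Lemma 3 shows that removing timestamps changes this rate only slightly. The remaining rate is at most the gain available on the masked-edge task, plus a window term. A second use of Lemma 3 carries that gain into the next batch.

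When contrast is bounded pointwise, the argument gives the exact worst-case order of the log-loss gap.

**Proposition 4 (Linear loss under bounded contrast).** *Suppose that the chains are reversible, $K=\infty$, $\chi\le1$, and $M^{-1}\le z_e\le M$ always. The optimal log-loss gap per event, averaged over $t\in(0,\delta]$, is at most $C(M,w)\chi$. For every $\chi\in(0,1]$, some such model with $M=2$ and $w=1$ has average gap at least $c\chi$, where $c>0$ is absolute.*

## 5 Characterizing and Locating the Stream Advantage

Apart from the window term and logarithms, Theorem 1 asks that $\chi\Theta$ be small. Both factors are needed.

**Theorem 5 (Busy nodes and clocks).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $K=\infty$, and let negatives keep the source and draw a uniform destination. In each case below, some $n$-node model with $w=1$, $\kappa=3/2$ and equally active nodes satisfies*
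$$\mathrm{AUC}^*_H-\mathrm{AUC}^*_S\ge c\qquad\text{for all }t\in[\delta/2,\delta].$$

*(a) The chains are reversible, $\chi\le C$ and $B\le Cn$.*

*(b) The load is any prescribed $\chi\in(0,1]$, and $s\le C/\chi^2$.*

*(c) The load is any prescribed $\chi\in(0,1]$, and $q\le C/\chi$.*

Part (a) shows that the batch size in Corollary 2 is optimal up to $\log^3 n$ for small fixed $\alpha$. Part (b) shows that $\sqrt s$ cannot be replaced by a smaller power of $s$. In (b) and (c), the advantage is attained using only events before the cutoff, so it comes from timing alone. The correct dependence on the number of states, between $q$ and $q^2$, remains open.

Hubs and shared trends can make the load large. They can still be accommodated when they change slowly.

**Proposition 6 (Slow hubs).** *Let $\mathcal Z$ be any set of chains, with mean jump rates $\gamma_u$. Compute $s$ and $q$ using only the other chains. Let $\chi\in(0,1]$ be any upper bound on $\delta R^{-1}\sum_{u\notin\mathcal Z}\mathbb ED_u^2$. Then Theorem 1 holds with $L=\log(3\kappa/\chi)$ and*
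$$\varepsilon=18\sqrt{w\chi\Theta L}+\frac3R\sum_{u\in\mathcal Z}\sqrt{\delta\gamma_u\,\mathbb ED_u^2}.$$

## 6 Conclusion

For latent Markov graphs with small load, no precise clocks and a long enough window, forecasting from the live stream has almost the same optimum as recovering a masked edge from stale snapshots. The same scores solve both tasks.

The theorem does not show that a shallow GNN, or any efficient algorithm, solves the static task. It keeps $K$ count layers and does not justify merging them into one decayed graph. It also excludes feedback from events to latent states. Its constants are too large to certify the small AUC differences reported on current benchmarks.

## References

Anonymous. Does future link prediction on temporal text-attributed graphs need heavyweight modeling? Submitted to ICLR 2027, 2026.

R. Atar and T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory*, 2012.

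A. C. Barato and U. Seifert. Cost and precision of Brownian clocks. *Phys. Rev. X*, 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

P. Brémaud. *Point Processes and Queues*. Springer, 1981.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

Y. Fei, Y. Zheng, L. Yi, and Z. Wei. Revisiting temporal link prediction through structural proximity. arXiv:2610.38385, 2026.

H. Gharwi, K. Shu, and Y. Dai. AnchorRM: Parallel intra-batch state reconstruction with anchor-based residual memory for temporal graph neural networks. arXiv:2610.27558, 2026.

A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

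S. Huang, F. Poursafaei, R. Rabbany, G. Rabusseau, and E. Rossi. UTG: Towards a unified view of snapshot and event based models for temporal graphs. *LoG*, 2024.

I. Karpov, K. Koloskov, V. Kuleshov, and D. Ilvovsky. Interpreting timestamp permutations in dynamic link prediction. arXiv:2611.23753, 2026.

T. Komorowski, C. Landim, and S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

J. Picard. Approximation of nonlinear filtering problems and order of convergence. In *Filtering and Control of Random Processes*, 1984.

P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 2015.

E. Rossi et al. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

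Y. Wu et al. Streaming belief propagation for community detection. *NeurIPS*, 2021.

L. Yu, L. Sun, B. Du, and W. Lv. Towards better dynamic graph learning: New architecture and unified library. *NeurIPS*, 2023.

## A The Reduction: Proof and Extensions

Write $\psi(a)=\ell(a,1)$ and $\Psi(U)=\mathbb E\psi(U)$. In expressions involving $z=z_e$, the type $e$ is uniform, independent of the process, and included in every conditioning. Thus $\mathbb Ez=1$ and $\mathbb Ez^2=\kappa$. Each model has bounded intensities because its state space is finite.

We use Pinsker's inequality, $\sum(\sqrt P-\sqrt {P'})^2\le\mathrm{KL}(P\|P')$, $\ell(a,b)\le(a-b)^2/b$, and three standard facts.

**(F1) Point-process likelihood** (Brémaud, 1981). Suppose a point process on a bounded interval has bounded intensities $a_e(t)$ given its own past and initial information $\mathcal G$. The expected relative entropy of its law given $\mathcal G$, with respect to independent rate-$r$ Poisson processes, is $\sum_e\int\mathbb E\,\ell(a_e(t),r)\,dt$. For a conditionally Poisson process, $a_e(t)$ is the conditional mean of its latent intensity.

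**(F2) Tensorization** (Boucheron et al., 2013). For a nonnegative function $\Lambda$ of independent variables,
$$\mathbb E[\Lambda\log(\Lambda/\mathbb E\Lambda)]\le\sum_i\mathbb E[\Lambda\log(\Lambda/\mathbb E_i\Lambda)],$$
where $\mathbb E_i$ integrates only variable $i$.

**(F3) Mecke's formula** (Last & Penrose, 2017). A Poisson process $\Pi$ with intensity measure $\mu$ satisfies $\mathbb E\sum_{x\in\Pi}\Phi(\Pi\setminus\{x\},x)=\int\mathbb E\,\Phi(\Pi,x)\,\mu(dx)$ for nonnegative or integrable $\Phi$.

### A.1 Proof of Lemma 3

Drop the index $u$, and write $X_{-}$ for the paths of the other chains. Let $P_h=e^{hQ}$. Inner products are in $L^2(\pi)$, so $\|f_t\|=1$. The law of $f_t$ does not depend on $t$.

**Step 1: Bound the information in one transition.** Condition on $X_-$, which is independent of $X$. Given the path $X_{[0,T]}$, the events inside and outside $[0,T]$ are independent. Their mutual informations with that path are therefore subadditive.

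The outside events depend on the path only through its endpoints, so they contribute at most $2\log q$. For the inside events, compare with the law that replaces $\lambda_e$ by $r$ whenever $u\in\partial e$. This law does not depend on $X$, so they contribute at most $TJ$. Hence
$$I(X_{[0,T]};\mathcal O)\le2\log q+TJ.\tag{1}$$

By the Markov property and stationarity,
$$I\big(X(kh);\mathcal O\mid X(0),\dots,X((k-1)h)\big)\ge I\big(X(h);\mathcal O\mid X(0)\big).$$
Sum over $k\le m$, apply (1), and let $m\to\infty$. The same argument applies in reverse time, so
$$I(X(h);\mathcal O\mid X(0))\le hJ,\qquad I(X(0);\mathcal O\mid X(h))\le hJ.\tag{2}$$

**Step 2: Compare forward and backward evolution.** Let $\Gamma$ be the law of $(X(0),X(h))$ given $\mathcal O$. Define the probability laws
$$\Gamma_+(x,y)=\pi(x)P_h(x,y)f_0(x)^2,\qquad \Gamma_-(x,y)=\pi(x)P_h(x,y)f_h(y)^2.$$
The two informations in (2) are $\mathbb E\,\mathrm{KL}(\Gamma\|\Gamma_\pm)$. The Hellinger triangle inequality gives $\mathbb E\sum(\sqrt{\Gamma_+}-\sqrt{\Gamma_-})^2\le4hJ$. The sum equals $2-2\langle f_0,P_hf_h\rangle$, so
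$$\mathbb E\|f_0-P_hf_h\|^2+\mathbb E\big[1-\|P_hf_h\|^2\big]\le4hJ.\tag{3}$$
Both terms are nonnegative.

Let $\mathcal E(f)=\frac12\sum_{x\ne y}F_{xy}(f(y)-f(x))^2$, and let $f$ have the law of $f_0$. Dividing the second term of (3) by $h$ and letting $h\downarrow0$ gives
$$\mathbb E\,\mathcal E(f)\le2J.\tag{4}$$

**Step 3: Bound the effect of the dynamics.** Put $g_a=P_af$ and
$$Y=\mathbb E[1-\langle f,P_hf\rangle]=\int_0^h\mathbb E\langle f,-Qg_a\rangle\,da.$$
Since $2(1-\langle f,P_hf\rangle)=\|f-P_hf\|^2+1-\|P_hf\|^2$,
$$\mathbb E\|f-P_hf\|^2\le2Y,\qquad \int_0^h\mathbb E\,\mathcal E(g_a)\,da=\tfrac12\mathbb E[1-\|P_hf\|^2]\le Y.\tag{5}$$
The flow $F$ has equal inflow and outflow at each state. Therefore
$$\langle f,-Qg\rangle=\sum_{x\ne y}F_{xy}\,g(y)\,(f(y)-f(x)).\tag{6}$$

*Entropy production.* Split $F$ into its symmetric and antisymmetric parts $F^{\rm s}$ and $F^{\rm a}$. The symmetric part contributes at most $\sqrt{\mathcal E(f)\mathcal E(g)}$ to (6). The antisymmetric part contributes at most
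$$\Big(2\mathcal E(f)\sum_{x\ne y}\frac{(F^{\rm a}_{xy})^2}{F^{\rm s}_{xy}}\,g(y)^2\Big)^{1/2}.$$
Jensen's inequality gives $\mathbb Eg_a(y)^2\le\mathbb E(P_af^2)(y)=1$. The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ gives $\sum(F^{\rm a})^2/F^{\rm s}\le\sigma/2$. By (4), (5) and Cauchy–Schwarz,
$$Y\le\sqrt{2hJY}+h\sqrt{2J\sigma},\qquad\text{so}\qquad Y\le2hJ+2h\sqrt{2J\sigma}.$$

*Number of states.* Decompose $F$ into nonnegatively weighted directed cycles of length at most $q$. On each cycle, subtracting a constant from $g$ leaves (6) unchanged. Let $\nabla$ denote the vector of successive differences along the cycle. The oscillation of $g$ is at most $\sqrt q\,|\nabla g|_2$, and $|\nabla f|_1\le\sqrt q\,|\nabla f|_2$. Summing over cycles gives $|\langle f,Qg\rangle|\le2q\sqrt{\mathcal E(f)\mathcal E(g)}$. Thus $Y\le2q\sqrt{2hJY}$, so $Y\le8q^2hJ$.

Finally, (3) and (5) give $\mathbb E\|f_0-f_h\|^2\le8hJ+4Y$. Substituting either bound on $Y$ proves the lemma. ∎

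### A.2 Proof of Theorem 1

Note that $L\ge1$. Define
$$z^*=\mathbb E[z(t)\mid H_{<t}],\qquad y=\mathbb E[z(t)\mid S],$$
$$\bar z=\frac1\delta\int_{-\delta}^0z(a)\,da,\qquad \bar y=\mathbb E[\bar z\mid S].$$

**Step 1: Conditional intensities move slowly.** We claim that, for every $\mathcal G\subseteq\sigma(H)$,
$$\mathbb E\big|\mathbb E[z(a)-z(a')\mid\mathcal G]\big|\le\varepsilon\qquad\text{whenever }|a-a'|\le2\delta.\tag{7}$$
By Jensen's inequality and stationarity, it suffices to take $\mathcal G=\sigma(H)$, $a'=0$ and $a=h\in(0,2\delta]$.

Order the chains. Let $X^{(u)}$ contain the chains before $u$ at time $h$ and those after $u$ at time $0$. Then
$$\lambda_e(h)-\lambda_e(0)=\sum_{u\in\partial e}\big[W_e(X_u(h),X^{(u)})-W_e(X_u(0),X^{(u)})\big].\tag{8}$$
Condition the term for $u$ on the larger information $\mathcal O_u$. After summing over $e$, its expected absolute contribution is at most
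$$\mathbb E\sum_x\pi_u(x)D_u(x,X^{(u)})\,|f_h(x)^2-f_0(x)^2|\le2\sqrt{\mathbb ED_u^2\;\mathbb E\|f_h-f_0\|^2}.$$
Here we used Cauchy–Schwarz and $(f_h+f_0)^2\le2(f_h^2+f_0^2)$. We also used that, by independence, both configurations in (8) have law $\prod_v\pi_v$.

Jensen's inequality gives $\sum_uJ_u\le wR\,\mathbb E[z\log z]\le wR\log\kappa\le wRL$. It follows that $\sum_u\sqrt{J_u\sigma_u}\le wRL\sqrt s$. Lemma 3 therefore bounds the sum of $\mathbb E\|f_h-f_0\|^2$ over all chains by $40hwRL\Theta$. Another application of Cauchy–Schwarz bounds the left side of (7) by
$$\frac2R\Big(\frac{\chi R}{\delta}\cdot80\,\delta wRL\Theta\Big)^{1/2}=\sqrt{320\,w\chi\Theta L}\le\varepsilon.$$

**Step 2: Convert this into continuity of $\Psi$.** Suppose that $U,V\ge0$ have second moments at most $\kappa$ and that $\mathbb E|U-V|\le\varepsilon$. Then
$$|\Psi(U)-\Psi(V)|\le2\varepsilon L.\tag{9}$$
To see this, let $\psi_1$ equal $\psi$ on $[\chi,\kappa/\chi]$ and extend it by tangent lines. It is $L$-Lipschitz, and $0\le\psi(x)-\psi_1(x)\le\chi+\chi x^2/\kappa$. The difference in (9) is thus at most $\varepsilon L+2\chi\le2\varepsilon L$. Every conditional mean or time average of $z$ satisfies the moment condition.

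**Step 3: Remove the timestamps.** Let $T=m\delta$. Let $\mathbb P_0$ be the law of independent rate-$r$ Poisson processes on $(0,T]$. The stream on this interval has density
$$\Lambda(\eta)=\mathbb E_X\Big[\exp\Big(RT-\sum_e\int_0^T\lambda_e\Big)\prod_{(e,a)\in\eta}z_e(a)\Big].$$
With $\hat z_e(a)=\mathbb E[z_e(a)\mid H_{(0,T]}=\eta]$, Bayes' rule gives
$$\Lambda(\eta\cup\{(e,a)\})=\Lambda(\eta)\,\hat z_e(a).\tag{10}$$
Both sides are zero when $\Lambda(\eta)=0$.

Let $\mathsf D_H$ and $\mathsf D_S$ be the relative entropies of the stream and of $(S_1,\dots,S_m)$ with respect to their laws under $\mathbb P_0$. Their difference is
$$\mathbb E_0\big[\Lambda\log\big(\Lambda/\mathbb E_0[\Lambda\mid S_1,\dots,S_m]\big)\big].$$
Under $\mathbb P_0$, given the counts, event times are independent and uniform in their snapshots. Apply (F2) to these times, followed by (F3) and (10). Writing $\tilde z(a)$ for the average of $\hat z$ over the snapshot containing $a$, we obtain
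$$\mathsf D_H-\mathsf D_S\le R\int_0^T\mathbb E\Big[\hat z(a)\log\frac{\hat z(a)}{\tilde z(a)}\Big]da=R\int_0^T\big[\Psi(\hat z(a))-\Psi(\tilde z(a))\big]da.\tag{11}$$
By (7) and (9), this is at most $2\varepsilon LRT$.

By (F1), $\mathsf D_H=R\int_0^T\Psi(\mathbb E[z(a)\mid H_{(0,a)}])\,da$. Stationarity and martingale convergence show that $\mathsf D_H/(RT)\to\Psi(z^*)$. Hence
$$\Psi(z^*)\le\liminf_{m\to\infty}\frac{\mathsf D_S}{mB}+2\varepsilon L.\tag{12}$$

**Step 4: Shorten the window.** Let $d_k$ be the expected relative entropy of one snapshot, given the preceding $k-1$, with respect to its reference law. Convexity makes $d_k$ nondecreasing, and the chain rule gives $\mathsf D_S=\sum_{k\le m}d_k$. The limit in (12) is therefore $d_\infty/B$.

Past and future are independent given all states at time $0$. For finite $K$,
$$\mathsf H\ge I(S_1,\dots,S_K;\,S_{-m+1},\dots,S_0)=\sum_{k=1}^K(d_{m+k}-d_k)\ge K(d_m-d_K).$$
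Thus $d_\infty\le d_K+\mathsf H/K$.

**Step 5: Pass through the masked-edge predictor.** Give each event of $S_0$ a new independent uniform time in $(-\delta,0]$. Given the chains, this produces Poisson processes with constant intensities $r\bar z_e$. The same operation preserves the reference Poisson law. The expected relative entropy of the new process, given the preceding $K-1$ snapshots, is therefore $d_K$.

Its normalized intensity, given those snapshots and its own past, is a conditional mean of $\bar z$. The new times are independent of the chains given $S$, so it is also a conditional mean of $\bar y$. By (F1) and Jensen's inequality, $d_K\le B\,\Psi(\bar y)$. This extends to $K=\infty$ by monotonicity. Consequently,
$$\Psi(z^*)\le\Psi(\bar y)+2\varepsilon L+\frac{\mathsf H}{KB}.\tag{13}$$

By (7), $\mathbb E|y-\bar y|\le\varepsilon$, so (9) gives $\Psi(\bar y)\le\Psi(y)+2\varepsilon L$. Since $y=\mathbb E[z^*\mid S]$,
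$$\mathbb E\,\ell(z^*,y)=\Psi(z^*)-\Psi(y)\le\Delta.$$
The left side is the optimal log-loss gap per event. This proves (a).

**Step 6: Convert to AUC.** The variables $z^*$, $y$ and $\bar y$ are probability densities for positive queries. Changing the positive density by $b$ in $L^1$ changes each of the positive and negative laws by at most $b/2$ in total variation. It therefore changes the AUC of any score by at most $b$.

Pinsker's inequality gives $\mathbb E|z^*-y|\le\sqrt{2\Delta}$. Under the density $y$, both the positive and negative densities are functions of $(S,e)$. Their ratio maximizes AUC by the Neyman–Pearson lemma. The densities $y$ and $z^*$ induce the same law on $(S,e)$, so this maximum is $\mathrm{AUC}^*_S$. This proves the upper bound in (b). The lower bound holds because $S$ is a function of $H_{<t}$.

Finally, (F3), applied conditionally on the chains, gives
$$\frac1B\,\mathbb E\sum_eS_{0,e}\,\Phi(S-\mathbf 1_{0,e},e)=\mathbb E[\bar y\,\Phi(S,e)].$$
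On $(S,e)$, the masked task thus has positive density $\bar y$, and the future task has positive density $y$. Their distance is at most $\varepsilon$, which proves the first claim of (c). It follows that $\mathrm{AUC}^*_S\le\mathrm{AUC}^*_{\rm mask}+\varepsilon$, and (b) gives the second claim. ∎

### A.3 Proof of Proposition 4

**Upper bound.** Constants may depend on $M$ and $w$. Let $k_u$ be the number of types depending on $u$. Then $J_u\le Crk_u$ and $D_u\ge rk_u/M$, so
$$\frac\delta N\sum_e\sum_{u\in\partial e}J_u\le\frac{C\delta r}{N}\sum_uk_u^2\le C\chi.\tag{14}$$
After division by $r$ and conditioning on $\mathcal O_u$, the term for $u$ in (8) is at most $2M\|f_h-f_0\|$ in absolute value. Lemma 3 and (14) give $\mathbb E(\hat z(a)-\tilde z(a))^2\le C\chi$. The right side of (11) equals $R\int_0^T\mathbb E\,\ell(\hat z,\tilde z)\,da$, so it is at most $C\chi RT$. Hence (13) improves to $\Psi(z^*)\le\Psi(\bar y)+C\chi$.

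Let $\bar y^-=\mathbb E[\bar z\mid S_{<0}]$. Let $I_e$ be the information that $S_0$ gives, conditionally on $S_{<0}$, about the paths of the chains in $\partial e$ during $(-\delta,0]$. The chain rule, stationarity and (1) give
$$mI_e\le I\big((X_{\partial e})_{[0,m\delta]};H\big)\le\sum_{u\in\partial e}(2\log q+m\delta J_u).$$
Thus $I_e\le\delta\sum_{u\in\partial e}J_u$. By Pinsker's inequality and (14),
$$\Psi(\bar y)-\Psi(\bar y^-)=\mathbb E\,\ell(\bar y,\bar y^-)\le\frac CN\sum_eI_e\le C\chi.$$
By Jensen's inequality and stationarity, the average of $\Psi(y)$ over $t$ is at least $\Psi(\bar y^-)$. This proves the upper bound.

**Lower bound.** Use all $n^2$ ordered pairs, with $\lambda_{uv}=(1+\xi_v/2)/n$. Here $\xi_v$ is a symmetric $\pm1$ chain with correlation $e^{-|t|/\delta}$. Then $\chi=5\delta/4$.

Let $V$ count the events into the queried destination during $(0,t)$, and put $Z=V-\mathbb E[V\mid S]$. Then $\mathbb EZ^2\le C\delta$. Since $\mathrm{Var}(\xi_v(a)\mid S)\ge1-e^{-2a/\delta}$, for $t\ge\delta/2$ we have
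$$\mathbb E[(z^*-y)Z]=\frac14\int_0^te^{-(t-a)/\delta}\,\mathbb E\,\mathrm{Var}(\xi_v(a)\mid S)\,da\ge c\delta.$$
Cauchy–Schwarz gives $\mathbb E(z^*-y)^2\ge c'\delta$. The result follows from $\ell(a,b)\ge(a-b)^2/3$ on $[1/2,3/2]^2$. ∎

### A.4 Proof of Proposition 6

For $u\in\mathcal Z$, the term in (8) vanishes unless $X_u(h)\ne X_u(0)$. This event has probability at most $h\gamma_u$. After summing over $e$, Cauchy–Schwarz bounds the expected absolute contribution by
$$2\sqrt{h\gamma_u\,\mathbb ED_u^2}\le3\sqrt{\delta\gamma_u\,\mathbb ED_u^2}.$$
The other chains are treated as before, so (7) holds with the stated $\varepsilon$. Steps 2–6 are unchanged. ∎

## B Proof of Theorem 5

**Step 1: Construct the model.** Use all $n^2$ ordered pairs, with $\lambda_{uv}=(1+\cos\theta_v)/n$. Each $\theta_v$ is a stationary walk on $q\ge3$ equally spaced angles. It steps forward and backward at rates $r_+$ and $r_-$, where
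$$(r_++r_-)\big(1-\cos(2\pi/q)\big)=1,\qquad (r_+-r_-)\sin(2\pi/q)=\omega.$$
Then $\mathbb E[e^{i\theta(t)}\mid\theta(0)]=e^{i\theta(0)}e^{(-1+i\omega)t}$. Also $R=n$, $\kappa=3/2$ and $\chi=3\delta/2$.

For either information set, let $p$ be the conditional mean of $z(t)$. The negative density is a conditional mean of $n^{-1}\sum_v(1+\cos\theta_v(t))$, so it is within $n^{-1/2}$ of $1$ in $L^1$. If it were exactly $1$, symmetrization would give the optimal AUC as $\frac12+\frac14\mathbb E|p-p'|$, with $p'$ an independent copy. Since $\mathbb E|p-1|\le\mathbb E|p-p'|\le2\mathbb E|p-1|$,
$$\mathrm{AUC}^*_H-\mathrm{AUC}^*_S\ge\tfrac14\mathbb E|z^*-1|-\tfrac12\mathbb E|y-1|-2n^{-1/2}.\tag{15}$$

**Step 2: Show that the stream is informative.** Let $Z=\sum_i\cos(\omega(t-t_i))$, summed over events into the queried destination with $t_i\in(t-2,t-1)$. Their total intensity is at most $2$, so $\mathbb EZ^2\le6$. If $\omega=0$ or $\omega\ge2$, then
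$$\mathbb E[(z^*-1)Z]=\frac12\int_1^2e^{-a}\cos^2(\omega a)\,da\ge\frac{e^{-2}}8.$$
Because $|z^*-1|\le1$, Cauchy–Schwarz gives $\mathbb E|z^*-1|\ge c_0:=e^{-4}/384$. The same bound holds for $\mathbb E[z(t)\mid Z]$, which uses only events before the cutoff when $\delta\le1$. By (15), it remains to arrange that $\mathbb E|y-1|\le c_0/4$.

**Step 3: Make the snapshots stale.** For (a), take $q=3$ and $\omega=0$. The chain is reversible, and $|y-1|\le e^{-t}$. A sufficiently large absolute constant $\delta$ gives the required bound for all $t\ge\delta/2$.

**Step 4: Hide the phase within each snapshot.** For (b) and (c), take $\delta=2\chi/3$ and $\omega\ge A/\delta$, with $A\ge2$ to be chosen. Fix $\tau_0$, and let $\tau\in[\tau_0,\tau_0+1]$ be a multiple of $\delta$.

Only the total counts into $v$ carry information about $\theta=\theta_v$. Given the path, each count is Poisson with mean $\delta+O$, where $O$ is the integral of $\cos\theta$ over that snapshot. With $\beta=1-i\omega$,
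$$\mathbb EO^2=\mathrm{Re}\Big[\frac\delta\beta-\frac{1-e^{-\beta\delta}}{\beta^2}\Big]\le\frac3{\omega^2}.$$
Reveal $\theta(-\tau)$, which makes the older counts irrelevant. Compare the remaining counts with independent Poisson variables of mean $\delta$. This gives
$$I(\theta(0);S)\le I(\theta(0);\theta(-\tau))+\frac\tau\delta\,\mathbb E\,\ell(\delta+O,\delta)\le2\sum_{k\ge1}e^{-8k^2\tau/\pi^2}+\frac{3\tau}{A^2}.$$
For the first term, we bounded relative entropy by chi-square divergence and used Parseval's identity. Fourier mode $k$ decays at rate $\sin^2(\pi k/q)/\sin^2(\pi/q)\ge4k^2/\pi^2$ for $|k|\le q/2$.

By Pinsker's inequality, $\mathbb E|y-1|\le\sqrt{2I(\theta(0);S)}$. Choosing first $\tau_0$ and then $A$ as large absolute constants makes this at most $c_0/4$, uniformly in $q$ and $\delta$.

For (b), fix $\omega=A/\delta$. As $q\to\infty$, both rates become positive and
$$s=(r_+-r_-)\log(r_+/r_-)\to\omega^2.$$
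A large finite $q$ therefore gives $s\le2\omega^2\le C/\chi^2$.

For (c), take $r_-=0$, so that $\omega=\cot(\pi/q)$. The least $q\ge3$ with $\omega\ge A/\delta$ satisfies $q\le C/\chi$. ∎
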